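\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,fullpage,enumerate}
\newtheorem{Lemma}{Lemma}
\newtheorem{Theorem}{Theorem}
\newtheorem{Definition}{Definition}
\newtheorem{Corollary}{Corollary}
\newtheorem{Assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Oc}{\mathcal{O}}
\newcommand{\Xc}{\mathcal{X}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\Search}{\textsc{Search}}
\newcommand{\done}{\hfill$\blacksquare$}

\title{\bf Decentralized Non-Convex Learning with Linearly Coupled Constraints in Fewer than $1/\epsilon$ Rounds: The Optimal Exponent for Every Coupling Rank}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study networks of agents that minimize a sum of private, smooth, non-convex costs under a shared linear constraint. The proximal dual consensus (PDC) algorithm of Zhang, Ge, Chang and Luo reaches an $\epsilon$-KKT solution in $\Oc(1/\epsilon)$ communication rounds. We show that this exponent can be lowered for every problem that has a minimizer. Let $m$ be the second largest rank among the agents' constraint matrices. A deterministic algorithm with messages of logarithmic length needs $\Oc(\epsilon^{-m/(m+2)})$ rounds if $m\ge2$, and $\tilde\Oc(\epsilon^{-1/4})$ rounds if $m=1$. The exponent does not otherwise depend on the numbers of agents, variables or constraints. For every $m$, it is optimal among bounds that are polynomial in the problem size, even for randomized protocols with unlimited local computation. For a single coupling constraint and dissipative costs, a second algorithm needs only $\Oc(\log^2(1/\epsilon))$ rounds, for any number of agents. The savings in communication are paid for by more local computation.
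\end{abstract}

\section{Introduction}

In many distributed systems each participant controls its own variables, and the participants interact only through a few shared quantities. Power dispatch, rate allocation and learning from distributed features are of this kind. Communication is often the scarce resource in such systems, so one would like to know how much of it is necessary.

We ask this question for the problem
\begin{equation*}
{\sf (P)}\qquad \min_{x_i\in\R^{n_i},\ i\in[N]}\ F(x)=\sum_{i=1}^N f_i(x_i)\qquad\text{s.t.}\quad \sum_{i=1}^N B_ix_i=q,
\end{equation*}
where $B_i\in\R^{M\times n_i}$ and each $f_i$ is smooth and possibly non-convex. The pair $(f_i,B_i)$ is private to agent $i$, and messages travel along the edges of a graph.

\subsection{Related Works}

Zhang, Ge, Chang and Luo \cite{PDC} proposed the PDC algorithm for {\sf (P)}. Each iteration consists of one communication round and the exact solution of a strongly convex local problem. Their main theorem gives an $\epsilon$-KKT solution after $\Oc(1/\epsilon)$ iterations, where $\epsilon$ bounds the squared residuals. The constant depends on the instance through Hoffman bounds. The same order is obtained by centralized methods with near-optimal dependence on the conditioning of the constraints \cite{LLX}. Optimal decentralized first-order methods are known for strongly convex costs \cite{Yar24,Yar26}.

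The rate $1/\epsilon$ agrees with the lower bounds in \cite{Carmon,SunHong}, whose hard instances have a dimension that grows polynomially with $1/\epsilon$. On a cube of fixed dimension $d$, Vavasis \cite{Vav} obtained $\Oc(\epsilon^{-d/(d+2)})$ queries by a grid search followed by gradient descent. Trapping methods improve on this \cite{BM,HZ}. For {\sf (P)}, however, $d$ is the dimension of the feasible set, and these exponents tend to one as $d$ grows.

Counting bits while leaving local computation free is the model of Tsitsiklis and Luo \cite{TL}. Polynomial lower bounds in this model are known for discrete local search \cite{BDN} and for potential games \cite{BR}. We know of no earlier determination of the exponent for {\sf (P)}.

\subsection{Contributions}

Number the agents so that $B_1$ has the largest rank. Define the \emph{coupling rank} $m$ and the exponent $e(m)$ by
\[
m=\max\Big\{1,\ \max_{i\ge2}\rank B_i\Big\},\qquad
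e(m)=\begin{cases}1/4,& m=1,\\ m/(m+2),& m\ge2.\end{cases}
\]
We keep the solution concept of \cite{PDC} and prove the following.
\begin{enumerate}[(i)]
\item If {\sf (P)} has a minimizer, $\tilde\Oc(\epsilon^{-e(m)})$ rounds suffice (Theorem \ref{thm:upper}). The bound is polynomial in $N$ and $M$ and contains no Hoffman constant.
\item No protocol attains a smaller exponent with a bound that is polynomial in the problem size (Theorem \ref{thm:lower}).
\item If $M=1$ and the costs are dissipative, $\Oc(\log^2(1/\epsilon))$ rounds suffice (Theorem \ref{thm:one}).
\end{enumerate}

These are results on communication, not on running time. In general the local steps are global searches whose cost is exponential in the dimensions, whereas PDC solves convex subproblems. Corollary \ref{cor:oracle} shows that the number of function and gradient evaluations can also be brought below order $1/\epsilon$.

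Several ingredients come from earlier work. Value functions are the basis of primal decomposition \cite{PC}, and we approximate them in the manner of Dudley \cite{Dud}. The balance between a coarse search and a descent is due to Vavasis \cite{Vav}. The case $m=1$ uses the successive perturbations of Borwein and Preiss \cite{BP}, in the spirit of \cite{BM,HZ}. The lower bound draws on recursively hidden secrets \cite{BV}, on valleys cut into an opposing slope \cite{Vav,HY}, and on reporting private data through auxiliary variables \cite{BDN,BR}. Theorem \ref{thm:one} is a bisection form of the mountain climbing theorem \cite{GPY}.

{\bf Synopsis:} Section \ref{sec:app} computes the coupling rank in two applications. Section \ref{sec:alg} develops the algorithm and states the results. Sections \ref{sec:p1}--\ref{sec:p3} prove the three theorems, with three lemmas deferred to the appendices. Section \ref{sec:con} concludes.

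{\bf Notation:} $[N]=\{1,\dots,N\}$, $B=[B_1,\dots,B_N]$ and $\Xc=\{x:Bx=q\}$. The orthogonal projector onto $\ker B$ is $P$. Norms are Euclidean. A function is $L$-smooth if its gradient is $L$-Lipschitz, and $\tilde\Oc$ hides logarithmic factors.

\section{Application Examples}\label{sec:app}

{\bf Example 1 (Vertical learning).} In \cite{PDC}, risk minimization with distributed features is written as the minimization of $\Psi(w_0)+\sum_iR_i(w_i)$ subject to $\sum_iB_iw_i=w_0$. Let the owner of $w_0$ be agent 1. Then $m$ is at most the number of features per agent, however many samples and agents there are.

{\bf Example 2 (Resource allocation).} If each agent chooses one scalar, such as a rate or a power level, then $m=1$ for any number of shared resources. If there is one resource, as in the balance of supply and demand, then $M=1$ for any local dimensions.

\section{Proposed Algorithm}\label{sec:alg}

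\subsection{Network Model and Assumptions}

\begin{Assumption}\label{a:graph}
The network is a connected undirected graph of diameter $D$.
\end{Assumption}
\begin{Assumption}\label{a:smooth}
Every $f_i$ is $L$-smooth.
\end{Assumption}
\begin{Assumption}\label{a:sol}
Problem {\sf (P)} has a minimizer $x^\star$ with $\max_i\|x_i^\star\|\le R$.
\end{Assumption}
The first two assumptions are those of \cite{PDC}. The analysis there also uses a finite lower bound on the cost. We ask instead that the minimum over $\Xc$ be attained. The constants in the assumptions are known to the agents.

To prevent a real number from carrying unlimited information, we bound the precision. Let $Z\ge2$ be a known upper bound on $N$, $M$, $n_i$, $\|q\|$, $|f_i(0)|$ and $\|\nabla f_i(0)\|$. It also bounds $\epsilon$, the constants in the assumptions, and their reciprocals. A \emph{word} consists of $\Oc(\log Z)$ bits, which is $\Oc(\log(1/\epsilon))$ for a fixed instance. The entries of $B$ are fixed-point numbers of one word.

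In one round each link carries one word, whereas PDC sends $M$ real numbers. All our messages pass between agent 1 and another agent along a shortest-path tree. The number of rounds is therefore at most $D$ times the number of words.

\subsection{Algorithm Development}

\noindent\underline{\bf Setup}:
Every agent $i\ge2$ sends $B_iB_i^\top$ to agent 1, which takes $\Oc(NM^2)$ words in total. By a common rule both factor it as $C_iC_i^\top$, with $C_i$ of full column rank $m_i\le m$. The matrix $U_i=B_i^\top C_i(C_i^\top C_i)^{-1}$ satisfies
\begin{equation}\label{eq:factor}
U_i^\top U_i=I_{m_i},\qquad B_i=C_iU_i^\top .
\end{equation}

A point $x$ is \emph{stored} if agent 1 knows $x_1$ and all $U_i^\top x_i$, and each agent $i\ge2$ knows $(I-U_iU_i^\top)x_i$. By sending a rounded copy of $U_i^\top x_i$, agent 1 provides agent $i$ with a point $\tilde x_i$ such that
\begin{equation}\label{eq:round}
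\|\tilde x_i-x_i\|\le\iota\triangleq\frac{\sqrt\epsilon}{32N(L+\|B\|)} .
\end{equation}
We put $\tilde x_1=x_1$. The stored iterates will be exactly feasible.

\medskip
\noindent\underline{\bf The routine $\Search(F,L,z,r,K)$}:
Let $r>0$ and let $K\ge1$ be an integer. Agent $i$ knows the center $z_i$, and agent 1 knows all $U_i^\top z_i$. Each agent $i\ge2$ forms
\begin{align}
v_i(s)&=\min\{f_i(z_i+U_is+\zeta):\ U_i^\top\zeta=0,\ \|\zeta\|\le r\},\label{eq:v}\\
w_i(p)&=\max_{s\in\R^{m_i}}\{v_i(s)-L\|s\|^2-\la p,s\ra\}.\label{eq:w}
\end{align}
The value function $v_i$ may have kinks, which is why we tabulate $w_i$ instead. Let $\mathcal P_i$ consist of the points of the lattice $(Lr/K)\mathbb Z^{m_i}$ within sup-norm distance $4Lr$ of $U_i^\top\nabla f_i(z_i)$. For each $p\in\mathcal P_i$, agent $i$ sends $p$ and a number $\hat w_i(p)\in[w_i(p),\,w_i(p)+Lr^2/(2K^2)]$. Agent 1 builds
\[
\hat v_i(s)=\min_{p\in\mathcal P_i}\{\hat w_i(p)+\la p,s\ra+L\|s\|^2\}
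\]
and solves
\begin{equation}\label{eq:master}
\min_{\|x_1-z_1\|\le r,\ \|s_i\|\le r}\ f_1(x_1)+\sum_{i\ge2}\hat v_i(s_i)
\quad\text{s.t.}\quad B_1x_1+\sum_{i\ge2}C_i(U_i^\top z_i+s_i)=q .
\end{equation}
It sends each $s_i$ with error at most $r/(8K^2)$. Agent $i$ takes a minimizer $\zeta_i$ of \eqref{eq:v} at the vector received. The result is the stored feasible point with $x_i=z_i+U_is_i+\zeta_i$.

\medskip
\noindent\underline{\bf Gradient steps}:
By \eqref{eq:factor}, $P$ fixes the components $(I-U_iU_i^\top)x_i$. On the other components it acts as the projector onto $\ker[B_1,C_2,\dots,C_N]$, which agent 1 knows. Let each agent report $U_i^\top\nabla f_i(\tilde x_i)$ and $\|(I-U_iU_i^\top)\nabla f_i(\tilde x_i)\|$, each with error at most $L\iota$. Agent 1 then knows $\|P\nabla F(x)\|$ within $\sqrt\epsilon/8$, and the agents can store
\begin{equation}\label{eq:step}
x^+=x-P\tilde g/L,\qquad\text{where }\ \|\tilde g-\nabla F(x)\|\le\sqrt\epsilon/4 .
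\end{equation}
This costs $\Oc(Nm)$ words.

\medskip
\noindent\fbox{\parbox{0.97\linewidth}{
{\bf Algorithm 1.} Put $\Lambda=L^2R^2/\epsilon$.

\smallskip
{\bf If $m\ge2$:} set $K=\lceil(N\Lambda)^{1/(m+2)}\rceil$ and $x=\Search(F,L,0,R,K)$. While the estimate of $\|P\nabla F(x)\|$ exceeds $5\sqrt\epsilon/8$, perform \eqref{eq:step}.

\smallskip
{\bf If $m=1$:} set $F_0=F$, $z^0=0$, $R_t=2^{-t}R$ and
\[
T=\lfloor\tfrac12\log_2\Lambda\rfloor,\qquad \tau=\frac{\sqrt\epsilon}{4T\sqrt N},\qquad a=\frac{\sqrt\epsilon}{4L},\qquad K=\Big\lceil\sqrt{16NLR/\tau}\Big\rceil .
\]
For $t=0,\dots,T$, compute $x^{t+1}=\Search(F_t,2L,z^t,R_t,K)$, put $z^{t+1}=\tilde x^{t+1}$, and define
\[
F_{t+1}(x)=F_t(x)+\tau\sum_{i=1}^N\Big(\sqrt{\|x_i-z_i^{t+1}\|^2+a^2}-a\Big).
\]
Then set $x=x^{T+1}$.

\smallskip
{\bf Output:} agent $i$ returns $\tilde x_i$.}}

\subsection{Convergence Analysis}

\begin{Definition}[\cite{PDC}]
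A point $x$ is an $\epsilon$-KKT solution of {\sf (P)} if $\|Bx-q\|^2\le\epsilon$ and $\|\nabla F(x)+B^\top y\|^2\le\epsilon$ for some $y\in\R^M$.
\end{Definition}
The second condition is equivalent to $\|P\nabla F(x)\|^2\le\epsilon$.

\begin{Theorem}\label{thm:upper}
Let Assumptions \ref{a:graph}--\ref{a:sol} hold and let $\Lambda=L^2R^2/\epsilon\ge4$. Algorithm 1 returns an $\epsilon$-KKT solution. After the setup, the number of words sent is
\begin{enumerate}[(a)]
\item $\Oc(N^2\Lambda^{m/(m+2)})$ if $m\ge2$;
\item $\Oc(N^2\Lambda^{1/4}\log^{3/2}\Lambda)$ if $m=1$.
\end{enumerate}
The implied constants depend only on $m$. The number of rounds is at most $D$ times larger.
\end{Theorem}

With a budget of $r$ rounds, the accuracy $\Oc(1/r)$ of \cite[Theorem 1(b)]{PDC} thus becomes $\Oc(r^{-1-2/m})$ for $m\ge2$ and $\tilde\Oc(r^{-4})$ for $m=1$. Both residuals are continuous in $x$, so every limit point of the outputs as $\epsilon\to0$ is a KKT solution.

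\begin{Corollary}\label{cor:oracle}
Let $n=\max_in_i$. Under the same assumptions, an $\epsilon$-KKT solution can be found with $\tilde\Oc(\Lambda^{e(n)})$ rounds and $\tilde\Oc(\Lambda^{e(n)})$ evaluations of each $f_i$ and $\nabla f_i$, and with no other access to the costs. For fixed $n$, the hidden factors are polynomial in $N$, $M$ and $\log Z$.
\end{Corollary}

{\bf Proof:} Let one agent simulate an additional coordinator with zero cost and zero matrix, which plays the role of agent 1. The proof of Theorem \ref{thm:upper} uses $U_i$ and $C_i$ only through \eqref{eq:factor}. We may therefore take $U_i=I$ and $C_i=B_i$ for all original agents, send the $B_i$ in the setup, and replace $m$ by $n$. Then \eqref{eq:v} involves no minimization. Problem \eqref{eq:w} is smooth and strongly concave with condition number at most 3, so gradient ascent yields $\hat w_i(p)$ in $\Oc(\log Z)$ steps. \done

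\medskip
The next result shows that the exponent in Theorem \ref{thm:upper} is optimal.

\begin{Theorem}\label{thm:lower}
Fix $m\ge1$ and $\nu>0$. For every sufficiently small $\epsilon$ there are a matrix $B$ and a finite family of costs with the following properties.
\begin{enumerate}[(a)]
\item $N,M,n_i=\Oc(\log^3(1/\epsilon))$, $BB^\top=2I$, and $\rank B_i=m$ for $i\ge2$. With $q=0$, every member of the family satisfies Assumptions \ref{a:smooth} and \ref{a:sol} with $L=R=1$.
\item Consider any graph whose links carry $W$ bits per round. Every randomized protocol that returns an $\epsilon$-KKT solution with probability at least $3/4$ on each member needs at least $\epsilon^{-e(m)+\nu}/W$ rounds in the worst case.
\end{enumerate}
\end{Theorem}

No restriction is placed on local computation or on the content of the messages. Note that the size of the hard instances grows slowly with $1/\epsilon$. Better rates therefore remain possible for particular fixed sizes, as the next subsection shows.

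\subsection{A Single Coupling Constraint}

\begin{Assumption}\label{a:diss}
There are $\alpha,\alpha'>0$ such that $\la\nabla f_i(x),x\ra\ge\alpha\|x\|^2-\alpha'$ for all $i$ and $x$.
\end{Assumption}
This dissipativity condition holds, for example, for a Lipschitz loss with a quadratic regularizer.

\begin{Theorem}\label{thm:one}
Let $M=1$ and $B\ne0$, and let Assumptions \ref{a:graph}, \ref{a:smooth} and \ref{a:diss} hold. A deterministic protocol finds an $\epsilon$-KKT solution with $\Oc(N^2\log^2Z)$ words, and hence in $\Oc(DN^2\log^2Z)$ rounds.
\end{Theorem}
The protocol is described in Section \ref{sec:p3}.

\section{Proof of Theorem \ref{thm:upper}}\label{sec:p1}

\subsection{The Error of One Search}

\begin{Lemma}\label{lem:search}
Suppose that the $f_i$ are $L$-smooth and that $\Xc_{z,r}=\{x\in\Xc:\max_i\|x_i-z_i\|\le r\}$ is nonempty. Then $\Search(F,L,z,r,K)$ sends $\Oc(Nm(8K+1)^m)$ numbers and stores a point $x\in\Xc$ with
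\[
F(x)\le\min_{\Xc_{z,r}}F+NmLr^2/K^2 .
\]
\end{Lemma}
{\bf Proof:} See Appendix \ref{app:search}. \done

\medskip
In both cases below we show that the last stored point satisfies
\begin{equation}\label{eq:goal}
x\in\Xc,\qquad\|P\nabla F(x)\|\le\tfrac34\sqrt\epsilon .
\end{equation}
By \eqref{eq:round}, $\tilde x$ is then an $\epsilon$-KKT solution.

\subsection{Proof of Theorem \ref{thm:upper}(a)}

Since $x^\star\in\Xc_{0,R}$, Lemma \ref{lem:search} gives $F(x)-F(x^\star)\le NmLR^2/K^2$ after the search. The stopping rule implies \eqref{eq:goal}. Whenever a step is taken we have $\|P\nabla F(x)\|\ge\sqrt\epsilon/2$, and smoothness gives
\[
F(x^+)\le F(x)-\frac{\|P\nabla F(x)\|^2}{2L}+\frac{\|\tilde g-\nabla F(x)\|^2}{2L}\le F(x)-\frac{3\epsilon}{32L}.
\]
Hence there are at most $11Nm\Lambda/K^2$ steps. The count of numbers sent is
\[
\Oc(NK^m+N^2\Lambda/K^2)=\Oc\big(N(N\Lambda)^{m/(m+2)}\big).
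\]

It remains to check the precision. Every iterate satisfies $\|P\nabla F(x)\|^2\le2L(F(x)-F(x^\star))$. Thus the step lengths, the iterates and their gradients are bounded by polynomials in $Z$. So are the table entries, by \eqref{eq:v}, \eqref{eq:w} and smoothness. All tolerances are inverse polynomials in $Z$, so every number fits in a word. \done

\subsection{Proof of Theorem \ref{thm:upper}(b)}

For $t\le T$, each block of $F_t$ is $2L$-smooth because $T\tau/a\le L$. Moreover,
\[
\|\nabla F_t-\nabla F\|\le T\tau\sqrt N=\sqrt\epsilon/4,\qquad R_T\ge4a>R_{T+1}.
\]
We prove by induction that
\begin{equation}\label{eq:gap}
F_t(x^{t+1})-\inf_\Xc F_t\le\tau R_{t+1}/4,\qquad t=0,\dots,T .
\end{equation}
The error in Lemma \ref{lem:search} is $2NLR_t^2/K^2\le\tau R_{t+1}/4$. It is therefore enough to show that $\Xc_{z^t,R_t}$ contains a minimizer of $F_t$ over $\Xc$. For $t=0$ this is Assumption \ref{a:sol}.

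Let $t\ge1$. The point $x^t$ belongs to $\Xc_{z^t,R_t}$, and the induction hypothesis and \eqref{eq:round} give
\[
F_t(x^t)\le\inf_\Xc F_{t-1}+\tau R_t/4+\tau N\iota\le\inf_\Xc F_{t-1}+\tau R_t/2 .
\]
Every $x\in\Xc\setminus\Xc_{z^t,R_t}$ satisfies
\[
F_t(x)\ge\inf_\Xc F_{t-1}+\tau(R_t-a)\ge\inf_\Xc F_{t-1}+3\tau R_t/4 .
\]
So the minimum is attained in the compact set $\Xc_{z^t,R_t}$, and \eqref{eq:gap} follows.

For $t=T$ the gap is at most $\epsilon/(16L)$. As $F_T$ is $2L$-smooth, $\|P\nabla F_T(x^{T+1})\|^2\le\epsilon/4$, which gives \eqref{eq:goal}. The count of numbers sent is $\Oc(NKT)=\Oc(N^{7/4}\Lambda^{1/4}T^{3/2})$. All centers have blocks of norm polynomial in $Z$, so each number fits in a word as before. \done

\section{Proof of Theorem \ref{thm:lower}}\label{sec:p2}

We define a hard search problem on a tree and encode its answer in the approximate stationary points of a smooth function. We then distribute this function among agents of rank $m$.

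Fix an integer $b\ge2$, put $k=b^m$, and let the depth $\ell$ be large. The constants $C,c>0$ depend only on $b$ and $m$ and may change from line to line. The same dependence is allowed in $\Oc(\cdot)$, $\Omega(\cdot)$ and $\poly(\cdot)$.

\subsection{A Search Problem}

Take the complete $k$-ary tree with leaves at level $0$ and root at level $\ell$. Let $\Sigma_j=(\mathbb Z/b^j\mathbb Z)^m$, a group of order $k^j$. A node $v$ of level $j$ has a table $\mathsf T_v:\Sigma_j\to\Sigma_{j+1}\cup\{\bot\}$. The tables are \emph{consistent} if two conditions hold.
\begin{itemize}
\item Each $\mathsf T_v$ has exactly one entry other than $\bot$. Its address $\xi_v$ is the \emph{key} of $v$, and its content is the \emph{share} of $v$.
\item The key of each internal node is the sum of the shares of its children.
\end{itemize}
The task is to find the key of the root, given that the tables are consistent.

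\begin{Lemma}\label{lem:query}
A randomized algorithm that succeeds with probability $2/3$ must read at least $k^\ell/6-1$ entries in the worst case.
\end{Lemma}
{\bf Proof:} See Appendix \ref{app:query}. \done

\medskip
We use the lifting theorem of Chattopadhyay, Filmus, Koroth, Meir and Pitassi \cite{CFKMP} for the inner product.

\begin{Lemma}[\cite{CFKMP}]\label{lem:lift}
There is an absolute constant $c_*$ with the following property. Let $S$ be a search problem on $\{0,1\}^n$, $n\ge2$, and let $g=\lceil c_*\log n\rceil$. For each input bit, Alice and Bob hold one string in $\{0,1\}^g$ each, and the bit is the inner product of these strings modulo 2. If a public-coin protocol solves $S$ with error $1/4$ using $Q$ bits, then a randomized decision tree solves $S$ with error $1/3$ using $\Oc(Q/g+1)$ queries.
\end{Lemma}

Encode each of the $(\ell+1)k^\ell$ entries by $\Oc(\ell)$ bits, reading unused codewords as $\bot$. Allow any answer on inconsistent tables. Each party then holds a string of $\Oc(\ell^2)$ bits per entry. By Lemmas \ref{lem:query} and \ref{lem:lift}, finding the key of the root requires $\Omega(k^\ell)$ bits of communication.

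\subsection{The Potential Function}

Let $\kappa\ge2$ be a constant to be fixed later, and put
\[
\lambda=104\max\{k,b^2\},\qquad A_j=\lambda^j,\qquad r_j=\kappa\lambda^{j/2},\qquad\rho_j=b^jr_j .
\]
Then $A_j/\rho_j\ge1/\kappa$ and $A_j/r_j^2=1/\kappa^2$. Divide $Q_j=[0,\rho_j]^m$ into $k^j$ cubes of side $r_j$, indexed by $\Sigma_j$. Write $\bar a$ for the center of cube $a$.

Fix a $C^\infty$ function $\chi$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$, with $0<\chi'\le2$ on $(0,1)$ and $\int_0^1\chi=1/2$. Define
\begin{align*}
\varphi(x)&=1-\chi(8\|x\|-1),\qquad S_j(x)=\exp\Big(-\sqrt{r_j^2+\|x\|^2}\big/\rho_j\Big),\\
h_i(\theta)&=\int_{-\infty}^\theta\big[\chi(s-4i+2)-\chi(s-4i-2)\big]\,ds\qquad(0\le i\le k),\\
\omega_i(\theta)&=\chi(\theta-4i+3)-\chi(\theta-4i+1)\qquad(1\le i\le k).
\end{align*}
We have $0\le h_i\le4$. The function $\omega_i$ is supported on $[4i-3,4i]$ and equals 1 on $[4i-2,4i-1]$.

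A node has \emph{type} $(j,i)$ if it has level $j$ and is the $i$th child of its parent. The root has type $(\ell,1)$. The variable $u$ consists of one \emph{register} $w_{j,i}\in\R^m$ for each type, and of \emph{clocks} $t_1,\dots,t_\ell\in\R$. Write $w_v$ for the register of the type of $v$, and $\theta_j=t_j/\rho_j$.

For arbitrary tables and a node $v$ of level $j$, let
\[
\beta_v=\sum_{a:\ \mathsf T_v(a)\ne\bot}\varphi\big((w_v-\bar a)/r_j\big).
\]
If $v$ has children $c_1,\dots,c_k$, put $\Pi_i=\beta_{c_1}\cdots\beta_{c_i}$ and $\Pi_0=1$. When $\Pi_k\ne0$, the register of each child lies in a cube with an entry other than $\bot$. Let $\hat\xi_v$ be the center of the cube of $Q_j$ indexed by the sum of these $k$ entries. Define
\begin{equation}\label{eq:Fv}
E_v=A_j\Big[\sum_{i=0}^kh_i(\theta_j)(1-2\Pi_i)-\Pi_kS_j(w_v-\hat\xi_v)\Big],\qquad
G_v=E_v+\sum_{i=1}^k\omega_i(\theta_j)G_{c_i}.
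\end{equation}
For a leaf, let $G_v=E_v=-S_0(w_v-\hat\xi_v)$, where $\hat\xi_v$ is the center of $Q_0$. Finally, let
\[
V(u)=G_{\rm root}(u)+\tfrac12\dist^2(u,\mathcal U),\qquad
\mathcal U=\{u:\ w_{j,i}\in Q_j,\ 0\le\theta_j\le4k+1\}.
\]
The clock of $v$ switches on the children one after another. It is pushed forward while the registers of the earlier children hold their keys, and backward otherwise.

Induction on the level gives $|G_v|\le2(4k+5)A_j\le13kA_j$. Consequently,
\begin{equation}\label{eq:small}
\Big|\sum_i\omega_i'(\theta_j)G_{c_i}\Big|\le26kA_{j-1}\le A_j/4 .
\end{equation}

Let $\Gamma_v$ be the product of the factors $\omega$ along the path from the root to $v$. It depends only on $t_{j+1},\dots,t_\ell$. Different nodes of one level have factors $\Gamma_v$ with disjoint supports. Expanding \eqref{eq:Fv} gives
\[
G_{\rm root}=\sum_{j=0}^\ell\Phi_j,\qquad\Phi_j=\sum_{v\text{ of level }j}\Gamma_vE_v .
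\]
The function $\Phi_j$ involves only the tables of level $j-1$. Each of its factors varies on a length scale of at least $cr_j$, and the scales in $\Gamma_v$ grow geometrically. Hence, for arbitrary tables,
\begin{equation}\label{eq:scale}
\|\nabla^p\Phi_j\|\le CA_jr_j^{-p},\qquad p=0,1,2 .
\end{equation}

\begin{Lemma}\label{lem:land}
There is $c_0>0$, depending only on $b,m,\kappa$, with the following property. If the tables are consistent and $\|\nabla V(u)\|\le c_0$, then $\|w_{\rm root}-\bar\xi_{\rm root}\|\le r_\ell/8$, and every coordinate of $u$ is at most $C\rho_\ell$ in absolute value.
\end{Lemma}

{\bf Proof:} Take $c_0=c/\kappa$ with $c$ small enough. By consistency, $\hat\xi_v=\bar\xi_v$ whenever $\Pi_k\ne0$.

\emph{Registers.} Consider $w_{j,i}$ with $j<\ell$. At most one node of level $j+1$ has $\Gamma\ne0$ at $u$. Let $v$ be its $i$th child, or any node of type $(j,i)$ if there is no such node. For $j=\ell$, let $v$ be the root. The functions $\varphi$ and $S_j$ are nonnegative and radially nonincreasing. So every summand in \eqref{eq:Fv} contributes a nonnegative multiple of $w_v-\bar\xi_v$ to $\nabla_{w_v}V$. The contribution of the distance term has inner product at least $\dist^2(w_v,Q_j)$ with $w_v-\bar\xi_v$. There is therefore no cancellation in this direction, and
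\begin{equation}\label{eq:force}
\text{each summand contributes a vector of norm at most $c_0$.}
\end{equation}
Also $\dist^2(w_v,Q_j)\le c_0(\dist(w_v,Q_j)+\sqrt m\rho_j)$, which gives $\|w_v-\bar\xi_v\|\le(1+\sqrt m)\rho_j$.

\emph{Clocks.} By \eqref{eq:small}, $|\partial_{t_j}G_{\rm root}|\le2A_j/\rho_j\le\rho_j/2$. The distance term then forces $\theta_j\in[-1,4k+2]$. This proves the bound on the coordinates.

\emph{Induction.} We show, by induction on the level $j$, that
\[
\Gamma_v=1\quad\Longrightarrow\quad\|w_v-\bar\xi_v\|\le r_j/8,\ \text{ and so }\ \beta_v=1 .
\]
Since $\Gamma_{\rm root}=1$, this proves the lemma.

For an internal node $v$ with $\Gamma_v=1$, we first prove that $\Pi_k\ge1/4$. Choose $i\in\{0,\dots,k\}$ with $\theta_j\in[4i-1,4i+3]$. Then $h_i(\theta_j)\ge1/2$. The derivatives $h_0',\dots,h_k'$ sum to one at $\theta_j$, and only those of index $i$ or $i+1$ can be nonzero. If $i<k$ and $h_{i+1}'(\theta_j)\ne0$, then $\Gamma_{c_{i+1}}=1$, and the induction hypothesis gives $\Pi_{i+1}=\Pi_i$. In all cases,
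\[
\frac{\rho_j}{A_j}\,\partial_{t_j}V=1-2\Pi_i+\delta+\gamma ,
\]
where $|\delta|\le1/4$ by \eqref{eq:small} and $\gamma$ comes from the distance term. The left side is at most $\kappa c_0\le1/4$ in absolute value. There are three cases.
\begin{itemize}
\item If $\theta_j<0$, then $i=0$ and $\gamma<0$. The right side is below $-3/4$, which is impossible.
\item If $0\le\theta_j\le4k+1$, then $\gamma=0$ and $\Pi_i\in[1/4,3/4]$. Some factor $\beta$ of $\Pi_i$ lies in $[1/4,1-1/(4k)]$, so $\|\nabla\beta\|=\Omega(1/r_{j-1})$. The summand $-2A_jh_i\Pi_i$ then has gradient $\Omega(A_j/r_{j-1})=\Omega(1/\kappa)$ in the corresponding register. This contradicts \eqref{eq:force}.
\item Hence $\theta_j>4k+1$. Then $i=k$ and $\gamma>0$, so $\Pi_k\ge1/4$.
\end{itemize}

For a leaf put $\Pi_k=1$. Suppose that $\|w_v-\bar\xi_v\|>r_j/8$. Since this distance is at most $(1+\sqrt m)\rho_j$, the summand $-A_j\Pi_kS_j$ has gradient $\Omega(A_j/\rho_j)=\Omega(1/\kappa)$ in $w_v$. This contradicts \eqref{eq:force} and completes the induction. \done

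\subsection{Distributing the Function}

Agent 1 will know Alice's strings. Bob's strings will be held by the other agents, whose variables report the few bits on which $V$ depends at the current point.

\medskip
\noindent\underline{\bf Layout}:
Fix a compactly supported smooth map $o:\R\to\R^m$ that equals the $i$th element of $\{0,\dots,b-1\}^m$ on $[4i-3,4i]$. For $j<\ell$, define the \emph{head}
\[
\sigma_{j,i}(u)=w_{j,i}+\sum_{j'=j+2}^\ell\rho_{j'}\,o(\theta_{j'}).
\]
Let $v$ have type $(j,i)$. On the support of the factor $\Gamma$ of its parent, the last sum is a constant $O_v$. Since $\rho_{j'+1}\ge b\rho_{j'}$, the cubes $O_v+Q_j$ of different nodes of one type have disjoint interiors.

Call $O_v+\bar a$ the \emph{site} of the entry $\mathsf T_v(a)$. Sites of one type are at least $r_j$ apart. Near a point $u$, the function $V$ can depend on an entry only if the head of that type is within $r_j/4$ of its site.

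\medskip
\noindent\underline{\bf Agents of rank $m$}:
A \emph{channel} $\tau$ consists of a type $(j,i)$ with $j<\ell$ and a position in Bob's string for an entry. There are $\Oc(\ell^3)$ channels. Write $\sigma_\tau=\sigma_{j,i}$ and $r_\tau=r_j$. Fix a unit vector $\mathbf e\in\R^m$ and put
\[
H_\tau(s)=c_1r_\tau\sum_{\text{sites $p$ of type }(j,i)}\pm\la\mathbf e,s-p\ra\,\varphi\Big(\frac{s-p}{2r_\tau}\Big).
\]
The sign is $+$ if Bob's bit for this entry and position is 1, and $-$ otherwise. Choose $c_1\in(0,1]$ so that $\|\nabla^2H_\tau\|\le1/2$ and $\|\nabla H_\tau\|\le r_\tau/4$. Within $r_\tau/4$ of a site, $\nabla H_\tau=\pm c_1r_\tau\mathbf e$.

Each channel has two agents, with the bounded costs
\[
f_\tau^\pm(s)=\max_{p\in\R^m}\big\{\pm H_\tau(p)-\tfrac12\|p-s\|^2\big\}.
\]
The maximizer $p(s)$ is unique and 2-Lipschitz, and
\begin{equation}\label{eq:env}
\nabla f_\tau^\pm(s)=p(s)-s=\pm\nabla H_\tau(p(s)).
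\end{equation}
In particular, $f_\tau^\pm$ is 1-smooth.

\medskip
\noindent\underline{\bf Agent 1}:
Its variables are $u$ and vectors $s_\tau^\pm\in\R^m$. The constraints state that $s_\tau^\pm$ equals the variable of the corresponding agent. Thus $q=0$, $BB^\top=2I$, and all sizes are $\Oc(\ell^3)$.

Given one bit $z_\tau$ per channel, let $V^z$ be the function $V$ for the tables obtained by using $z_\tau$ in place of all of Bob's bits in channel $\tau$. It is determined by $z$ and Alice's strings. For vectors $d_\tau\in\R^m$, let $\Psi(u,d)=\mathbb E\,V^z(u)$, where the bits are independent and
\[
\Pr[z_\tau=1]=\chi\Big(\frac12+\frac{\la\mathbf e,d_\tau\ra}{c_1r_\tau}\Big).
\]
Let $\psi_\tau$ be the Huber function with $\psi_\tau(0)=0$ and $\nabla\psi_\tau(d)=d\min\{1,r_\tau/\|d\|\}$. The cost of agent 1 is
\[
f_1(u,s)=\Psi(u,d^+)+\sum_\tau\big[\psi_\tau(d_\tau^+)+\psi_\tau(d_\tau^-)\big],\qquad d_\tau^\pm=\sigma_\tau(u)-s_\tau^\pm .
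\]

A channel of level $j$ affects only $\Phi_{j+1}$. So \eqref{eq:scale} gives $\|\nabla_{d_\tau}\Psi\|\le CA_{j+1}/r_j\le Cr_\tau/\kappa^2$. We now fix $\kappa$ so large that
\begin{equation}\label{eq:weak}
\|\nabla_{d_\tau}\Psi\|\le c_1r_\tau/8 .
\end{equation}
By \eqref{eq:scale} again, $\Psi$ is $\poly(\ell)$-smooth. The first and second derivatives of $\sigma_\tau$ are bounded by $C\ell$ and $C/r_\tau$, while the gradients with respect to $d_\tau^\pm$ are bounded by $2r_\tau$. By the chain rule, all costs are $L_0$-smooth for some $1\le L_0\le\poly(\ell)$.

Write $\hat F(u,s)=f_1(u,s)+\sum_{\tau,\pm}f_\tau^\pm(s_\tau^\pm)$ for the objective on the feasible set.

\begin{Lemma}\label{lem:read}
If $\|\nabla\hat F(u,s)\|\le\eta\le c_1r_0/8$, then $\|d_\tau^\pm\|\le r_\tau$ for all $\tau$. Moreover $\|\nabla V(u)\|\le\poly(\ell)\,\eta$, where $V$ is built from the true tables.
\end{Lemma}

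{\bf Proof:} Fix a channel and a sign, and abbreviate $s=s_\tau^\pm$ and $d=d_\tau^\pm$. The corresponding block of $\nabla\hat F$ gives
\[
\|\nabla f_\tau^\pm(s)-\nabla\psi_\tau(d)\|\le\eta+\|\nabla_{d_\tau}\Psi\|\triangleq\eta_\tau\le c_1r_\tau/4 .
\]
Hence $\|\nabla\psi_\tau(d)\|<r_\tau$, so $\nabla\psi_\tau(d)=d$ and $\|d\|<r_\tau$. By \eqref{eq:env}, the left side above equals $\|p(s)-\sigma_\tau(u)\|$. Using \eqref{eq:env} once more, we get
\begin{equation}\label{eq:read}
\|d_\tau^\pm\mp\nabla H_\tau(\sigma_\tau(u))\|\le\tfrac32\eta_\tau<c_1r_\tau/2 .
\end{equation}

Suppose that the head is within $r_\tau/4$ of a site. By \eqref{eq:read}, $z_\tau$ equals Bob's bit at that site with probability one, and this remains so for nearby $d_\tau^+$. If the head is not this close to any site, then $V^z$ does not depend on $z_\tau$ near $u$. In either case $\nabla_{d_\tau}\Psi=0$. Taking all channels together, we also get $\nabla_u\Psi=\nabla V(u)$.

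Thus $\eta_\tau=\eta$, and \eqref{eq:read} gives $\|d_\tau^++d_\tau^-\|\le3\eta$. The claim follows from
\[
\nabla_u\hat F=\nabla V(u)+\sum_\tau\sigma_\tau'(u)^\top(d_\tau^++d_\tau^-).
\]
\done

\subsection{Completing the Proof}

The family consists of these costs for all pairs of strings that encode consistent tables. The function $\hat F$ is coercive, so it has a minimizer. By Lemmas \ref{lem:read} and \ref{lem:land}, the norm of this minimizer is at most $R_0=\poly(\ell)\rho_\ell$.

At an $\epsilon_0$-KKT solution, the variables of agent 1 satisfy $\|\nabla\hat F(u,s)\|\le4\sqrt{\epsilon_0}$. This follows by eliminating the multiplier and using the 1-smoothness of $f_\tau^\pm$. For a suitable $\epsilon_0=1/\poly(\ell)$, the same two lemmas show that $w_{\rm root}$ lies in the cube indexed by the key of the root.

Replace each cost by $x\mapsto f_i(R_0x)/(L_0R_0^2)$, so that $L=R=1$. An $\epsilon$-KKT solution of the rescaled problem reveals the key to agent 1 whenever
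\[
1/\epsilon\ \ge\ L_0^2R_0^2/\epsilon_0=\poly(\ell)\,(b^2\lambda)^\ell .
\]
Take the largest $\ell$ for which this holds. Then $\ell=\Oc(\log(1/\epsilon))$, which proves (a).

Let Alice simulate agent 1, and let Bob simulate the others. One round costs them $\Oc(NW)$ bits, so the protocol needs $\Omega(k^\ell/(NW))$ rounds. Finally,
\[
\frac{k^\ell}{N}=\epsilon^{-e_b+o(1)},\qquad
e_b=\frac{\log b^m}{\log(104\,b^2\max\{b^m,b^2\})}\ \longrightarrow\ e(m)\quad(b\to\infty).
\]
Choosing $b$ with $e_b>e(m)-\nu$ proves (b). \done

\section{Proof of Theorem \ref{thm:one}}\label{sec:p3}

\subsection{Reduction to Lattice Walks}

An agent with $B_i=0$ returns a stationary point of $f_i$, which exists by Assumption \ref{a:diss}, and otherwise only relays messages. We may thus assume that every $B_i$ is a nonzero row vector. Agent 1 announces a power of two $\eta$ between $\frac12\sqrt\epsilon/(N+2\|B\|)$ and $\sqrt\epsilon/(N+2\|B\|)$.

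Consider the solutions $(x,y)$ of $\nabla f_i(x)=yB_i^\top$. They satisfy
\[
|y|\,\|B_i\|\le\|\nabla f_i(0)\|+L\|x\|,\qquad yB_ix\ge\alpha\|x\|^2-\alpha' .
\]
So there is a common multiple $Y$ of $\eta$, polynomial in $Z$, such that $y=\pm Y$ implies $\pm B_ix\ge|q|+2\eta$.

Browder's theorem \cite{Bro} concerns a continuous map $g:[-Y,Y]\times\mathcal K\to\mathcal K$ on a compact convex set $\mathcal K\subset\R^n$. It states that $\{(y,x):g(y,x)=x\}$ has a connected subset that meets both $y=-Y$ and $y=Y$. Let $\mathcal K$ be a ball about the origin, and let $g(y,x)$ be the projection of $x-\nabla f_i(x)+yB_i^\top$ onto it. For a large enough radius, polynomial in $Z$, Assumption \ref{a:diss} excludes fixed points on the boundary. We obtain a connected set of solutions.

Map this set to $\mathbb Z^2$ by $(x,y)\mapsto(\lfloor B_ix/\eta\rfloor,\lfloor y/\eta\rfloor)$. Its image is connected by steps that change each coordinate by at most one. Agent $i$ chooses in this image a simple walk $t\mapsto(s_i(t),a_i(t))$ from the image of a solution with $y=-Y$ to that of a solution with $y=Y$. The length of the walk is polynomial in $Z$. We call $a_i(t)$ the \emph{height}.

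Put $q_0=\lfloor q/\eta\rfloor$. A tuple of times $(t_1,\dots,t_N)$ is \emph{red} if $\sum_is_i(t_i)\le q_0$, and \emph{blue} otherwise. The initial times form a red tuple, and the final times form a blue one.

It suffices to find a tuple with $\sum_is_i(t_i)=q_0$ and all heights in some set $\{l,l+1\}$. Indeed, let each agent return a solution that is mapped to its lattice point. Then $|Bx-q|\le N\eta\le\sqrt\epsilon$ and $\|\nabla F(x)-l\eta B^\top\|\le2\eta\|B\|\le\sqrt\epsilon$.

\subsection{Bisection of Brackets}

A \emph{crossing} of an integer window $[l,h]$ by a walk is a time interval on which the height stays in $[l,h]$, with a lower end at height $l$ and an upper end at height $h$. The two ends may come in either order. A \emph{frame} consists of a window and one crossing per agent. Its \emph{width} is $h-l$. A frame is a \emph{bracket} if the tuple of lower ends and the tuple of upper ends have different colors. The whole walks form a bracket.

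A bracket of width at most one solves the problem. Move the agents from their lower to their upper ends, one after another. Agent 1 finds an agent whose move changes the color. That agent finds a time at which the sum equals $q_0$. This takes $\Oc(N)$ words.

Given a bracket of width at least two, restrict each walk to its crossing, and let $\mu_i$ be a middle time of the restricted walk. A frame is \emph{central} if each crossing contains the time $\mu_i$. A bracket is \emph{short} if its width is at most one, or if some agent's crossing lies in $\{t\le\mu_i\}$ or in $\{t\ge\mu_i\}$. A bracket that is not short is central.

\begin{Lemma}\label{lem:frames}
The following statements hold for the restricted walks and for windows of positive width.
\begin{enumerate}[(a)]
\item From a bracket of width at least two, $\Oc(N)$ words produce a bracket whose window is a proper subinterval that shares an endpoint with the old window.
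\item Suppose that the windows of two central frames share their lower or their upper endpoint. Then every window between them has a central frame. If exactly one of the two frames is a bracket, $\Oc(N\log Z)$ words produce a short bracket.
\item Let $l<l'$ and $h<h'$. If agent $i$ has crossings of $[l,h]$ and of $[l',h']$ that contain $\mu_i$, then it has such a crossing of every $[l'',h'']$ with $l\le l''\le l'$ and $h\le h''\le h'$.
\end{enumerate}
\end{Lemma}
{\bf Proof:} See Appendix \ref{app:frames}. \done

\begin{Lemma}\label{lem:phase}
A short bracket can be found with $\Oc(N\log Z)$ words.
\end{Lemma}

{\bf Proof:} We first define a test for a width $\theta\ge1$. By Lemma \ref{lem:frames}(c), the values of $l$ for which agent $i$ has a crossing of $[l,l+\theta]$ containing $\mu_i$ form an interval. The agents report these intervals. If they have a common point, agent 1 chooses one, and the agents form a central frame for that window. The test succeeds if this frame is a bracket, and fails in all other cases. It costs $\Oc(N)$ words.

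If the test succeeds for $\theta=1$, we are done. Otherwise, bisect between 1 and the width of the given bracket, which is central. We obtain a width $\theta$ whose test failed, and a central bracket $\mathcal B$ of width $\theta+1$.

Apply Lemma \ref{lem:frames}(a) to $\mathcal B$. If the result is short, we are done. Otherwise it is central. By part (b), there is then a central frame $\mathcal F$ of width $\theta$ whose window shares an endpoint with that of $\mathcal B$. If $\mathcal F$ is not a bracket, apply part (b) to $\mathcal F$ and $\mathcal B$.

Suppose that $\mathcal F$ is a bracket. Since a central frame of width $\theta$ exists, the failed test produced one, say $\mathcal F'$, and it is not a bracket. If $\mathcal F$ and $\mathcal F'$ have the same window, part (b) applies to them. If not, part (c) gives a central frame for the union of their windows. This union shares an endpoint with each of the two windows. So part (b) applies to the new frame and one of $\mathcal F,\mathcal F'$. \done

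\medskip
Apply Lemma \ref{lem:phase} repeatedly. No crossing ever grows. Each application either reaches width at most one or multiplies the length of some crossing by at most $2/3$. There are therefore $\Oc(N\log Z)$ applications, and $\Oc(N^2\log^2Z)$ words are sent in total. This proves Theorem \ref{thm:one}. \done

\section{Conclusions}\label{sec:con}

The communication needed to reach an $\epsilon$-KKT solution of {\sf (P)} is governed by the coupling rank $m$. Among bounds polynomial in the problem size, the optimal exponent of $1/\epsilon$ is $1/4$ for $m=1$ and $m/(m+2)$ for $m\ge2$. The exponent of PDC is the limit as $m\to\infty$, so the gain is greatest when the rank is small. With one constraint and dissipative costs, the dependence on $\epsilon$ is polylogarithmic.

Three questions remain. The first is how much of the gain survives when local running time must be polynomial in the dimensions. The second is the exact exponent for fixed $N$ and fixed $M\ge2$. The third is whether Theorem \ref{thm:one} holds without dissipativity.

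\appendix

\section{Proof of Lemma \ref{lem:search}}\label{app:search}

Each $\mathcal P_i$ has at most $(8K+1)^m$ points, which gives the count. The maximum in \eqref{eq:w} is attained, since $v_i$ is continuous and
\[
v_i(s)\le f_i(z_i)+\la U_i^\top\nabla f_i(z_i),s\ra+\tfrac L2\|s\|^2 .
\]
By \eqref{eq:w}, we have $\hat v_i\ge v_i$.

Let $x'\in\Xc_{z,r}$. For $i\ge2$, put $s'=U_i^\top(x_i'-z_i)$ and $p'=U_i^\top\nabla f_i(x_i')-2Ls'$. Then $\|p'-U_i^\top\nabla f_i(z_i)\|\le3Lr$. So some $p\in\mathcal P_i$ satisfies $\|p-p'\|^2\le mL^2r^2/(4K^2)$. From $v_i(s)\le f_i(x_i'+U_i(s-s'))$ and smoothness,
\[
v_i(s)-L\|s\|^2-\la p,s\ra\le f_i(x_i')-L\|s'\|^2-\la p,s'\ra+\la p'-p,s-s'\ra-\tfrac L2\|s-s'\|^2 .
\]
The last two terms add up to at most $\|p-p'\|^2/(2L)$. Maximizing over $s$, we get
\[
\hat v_i(s')\le f_i(x_i')+\Big(\frac m8+\frac12\Big)\frac{Lr^2}{K^2}.
\]
Hence the optimal value of \eqref{eq:master} is at most $F(x')+N(\frac m8+\frac12)Lr^2/K^2$.

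Finally, let $\zeta_i^*$ be a minimizer of \eqref{eq:v} at the exact vector $s_i$. The function
\[
s\mapsto f_i(z_i+U_is+\zeta_i)-f_i(z_i+U_is+\zeta_i^*)
\]
is $2Lr$-Lipschitz, and it is nonpositive at the rounded vector. Therefore $f_i(x_i)\le\hat v_i(s_i)+Lr^2/(4K^2)$. The lemma follows because $m/8+3/4\le m$. \done

\section{Proof of Lemma \ref{lem:query}}\label{app:query}

Choose all keys independently and uniformly. For each internal node, choose the shares of its children uniformly subject to their sum being its key. Give the root the share $0$. We may fix the random choices of the algorithm and assume that it never repeats a query. At the cost of one more query, we may also assume that it reads the entry of the root's table that it outputs.

A node is \emph{hit} when its key is queried. It is \emph{early} if it is a leaf and is hit, or if it is hit before all its children have been hit. If the root is hit, then every path from the root to a leaf contains an early node. Writing $j(v)$ for the level of $v$, we then have $\sum_{v\text{ early}}k^{j(v)}\ge k^\ell$.

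Let $v$ be an internal node of level $j$. Any $k-1$ shares of its children are uniform and independent of $\xi_v$. So, as long as $v$ and at least one of its children have not been hit, $\xi_v$ is conditionally uniform on the addresses not yet queried. Each of the first $\lfloor k^j/2\rfloor$ queries to $\mathsf T_v$ thus makes $v$ early with probability at most $2/k^j$. If $n_v$ is the number of queries to $\mathsf T_v$, then
\[
\Pr[v\text{ is early}]\le2\,\mathbb En_v/k^j+\Pr[n_v>k^j/2]\le4\,\mathbb En_v/k^j .
\]
The same bound is trivial for leaves. Summing over $v$ gives $\frac23k^\ell\le4\,\mathbb E\sum_vn_v$, as required. \done

\section{Proof of Lemma \ref{lem:frames}}\label{app:frames}

\emph{An exchange step.} Take a frame with window $[l,h]$, $l<h$, and an agent $j$. Give a color to each visit of $j$ to height $l$ or $h$, by completing it with the other agents' ends at that height. Suppose that two visits have different colors, and that the walk stays in $[l,h]$ between them. We claim that $\Oc(N)$ words produce a bracket in which the crossing of $j$ lies between these two visits.

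If the visits have different heights, they form the new crossing of $j$. If both have height $h$, let $l^*$ be the least height between them, attained at time $t^*$. Every other agent follows its crossing from the upper end until it first reaches $l^*$. Together with $t^*$, these times form a tuple whose color differs from that of one of the two visits. This gives a bracket with window $[l^*,h]$. Two visits to height $l$ are treated symmetrically.

\medskip
\emph{Proof of (a).} Treat the agents in turn. Agent $j$ receives the sums of the other agents' values $s_i$ at their lower ends and at their upper ends. Within its crossing it finds two consecutive visits to $\{l,h\}$ with different colors. If they have the same height, the exchange step gives the required bracket, because the opposite height is not reached between them. Otherwise they replace the crossing of $j$.

If all crossings get replaced, none of them meets $\{l,h\}$ in its interior. The times next to the upper ends then all have height $h-1$. They split the bracket into frames with windows $[l,h-1]$ and $[h-1,h]$, and one of these is a bracket.

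\medskip
\emph{Proof of (b).} First let the windows be equal, and let exactly one frame be a bracket. Pass from one frame to the other, one agent at a time. At some agent $j$, the property of being a bracket changes. With the other crossings fixed, an odd number of the four ends of the two crossings of $j$ are red. So the two left ends, or the two right ends, have different colors. Between these two ends the walk stays in the window and on one side of $\mu_j$. The exchange step gives a short bracket.

Now let the windows be $[l,h']$ and $[l,h]$ with $h'<h$. The case of a common upper endpoint is symmetric. Fix an integer $g\in[h',h)$ and an agent $i$. We construct a crossing of $[l,g+1]$ that contains $\mu_i$ and has height $g+1$ only at its upper end.

Say that the lower end of the crossing of $[l,h']$ is at or to the left of $\mu_i$. If the walk to the right of $\mu_i$ reaches $g+1$ without going below $l$, use that lower end and the first such visit. Otherwise the crossing of $[l,h]$ has its upper end on the left. Its lower end is then at or to the right of $\mu_i$, and is reached without a visit to $g+1$. Use this lower end and the visit to $g+1$ that is nearest to $\mu_i$ on the left.

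Since $a_i(\mu_i)\le g$, removing the upper end leaves a crossing of $[l,g]$ that contains $\mu_i$. We thus have central frames $\mathcal F_g$ for $[l,g]$ and $\mathcal F_g^+$ for $[l,g+1]$, which differ by one step at the upper ends. This proves the first assertion.

Place the sequence $\mathcal F_{h'},\mathcal F_{h'}^+,\dots,\mathcal F_{h-1},\mathcal F_{h-1}^+$ between the two given frames. Each member can be examined with $\Oc(N)$ words. Bisection finds two neighbors of which exactly one is a bracket. If they have the same window, the first case applies. Otherwise they are $\mathcal F_g$ and $\mathcal F_g^+$, and their upper ends form a bracket of width one.

\medskip
\emph{Proof of (c).} We have $l<l'\le a_i(\mu_i)\le h<h'$. In some direction from $\mu_i$, the walk reaches $l$ without exceeding $h$. In some direction, it reaches $h'$ without going below $l'$. These two directions are opposite: in a single direction, whichever of $l$ and $h'$ is reached first would contradict the other property. The first visit to $l''$ in the former direction and the first visit to $h''$ in the latter form the required crossing. \done

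\end{document}
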